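\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Censoring as Optimal Compression\\ in Federated Myopic Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits the clients must send in the federated myopic community detection model of Ke and Honorio. In that model each client censors its local graph by flipping every pair with probability $r$. A censored graph can be delivered with about $1-h(r)$ bits per pair, where $h$ is the binary entropy. We prove that, for symmetric noise and sufficiently myopic clients, no encoding of the same rate does better. If $\kappa$ is the signal-to-noise ratio of one pair, exact recovery of $n$ labels at this rate has a sharp threshold of $n\log n/(\kappa(1-2r)^2)$ observed pairs, and censoring attains it. We then find where censoring stops being a good code. With fields of view of $m$ nodes and any number of clients, the one-shot communication complexity is $\Theta(n\log n/\kappa)$ for $m\kappa\le1-\eps$, and $\Theta(n\log n)$ for $1+\eps\le m\kappa\le1/\eps$. It therefore drops by a factor of order $m$ at the Kesten--Stigum threshold of a single client. The lower bound rests on a stability inequality for the posterior of a block model, valid up to that threshold.
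\end{abstract}

\section{Introduction}

A large network is seldom visible from one place. Its interactions are recorded by many devices, each of which knows a few of the users and has little bandwidth. Ke and Honorio \cite{KH} proposed a model of community detection for this situation. Each client observes a noisy graph on a small set of node pairs, called its \emph{field of view}. It \emph{censors} the graph by flipping pairs at random and sends the result to a server, once. The server adds up the evidence and solves a semidefinite program (SDP). Ke and Honorio gave conditions under which the server recovers both communities exactly, and conditions under which one client's evidence is insufficient.

This protocol limits the number of rounds, but not the length of the messages. A client that sees $m$ nodes sends $\binom m2$ bits about only $m$ unknown labels. There are two natural ways to shorten the message. One is censoring itself, because a noisier copy of a graph takes fewer bits to deliver. The other is to use the community structure, and send eigenvectors, estimated labels, or some other summary. This raises two questions:
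\begin{itemize}
\item At a given bit rate, can any encoding of the local graph beat censoring?
\item How large must a field of view be before a summary is much cheaper than the graph?
\end{itemize}

Both answers depend on $m\kappa$, where $\kappa$ is the signal-to-noise ratio of one pair. The value $m\kappa=1$ is the Kesten--Stigum threshold, below which a client cannot label its own nodes better than chance \cite{DAM}. We show that such a client also cannot tell which part of its graph the server will need. Each bit it sends is worth only a constant number of raw observations.

\textbf{Related Works.}
Sharp thresholds for exact recovery by SDP, without a bit budget, are due to \cite{ABBS,HWX,Ban}. Our analysis of the server follows their approach. When a client observes noisy copies of \emph{independent} hidden bits, the optimality of random flipping goes back to Wyner and Ziv \cite{WZ}. Here the $\binom m2$ hidden signs are determined by $m$ labels, and the conclusion is false once $m\kappa>1$.

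General lower bounds for distributed estimation appear in \cite{BGMNW,BHO,ACST}, and bounds for planted problems in \cite{RWYZ,DH}. These methods apply to interactive protocols. No such bound can give our threshold, since a second round removes it (Section~\ref{sec:examples}). Arjevani and Shamir \cite{AS} proved a quadratic one-round lower bound for specially constructed convex problems. Garber, Shamir and Srebro \cite{GSS} studied one-round aggregation of local eigenvectors. We know of no earlier result that gives the optimal bit rate, or the threshold for compressibility, in one-shot community detection.

Our main tool belongs to the study of correlations in the Sherrington--Kirkpatrick model \cite{ABSY,EG}. El Alaoui and Gaitonde \cite{EG} proved a Thouless--Anderson--Palmer (TAP) equation for the correlation matrix, with squared Frobenius error of constant order. We need error $O(1/m)$ in the planted model. We obtain it by combining the data-dependent diagonal of Opper and Winther \cite{OW} with the off-diagonal entries of the Bethe Hessian \cite{SKZ}. A recent preprint \cite{OAI} establishes a spectral gap throughout the high-temperature phase. That result concerns one typical disorder, whereas we compare two arbitrarily coupled ones. Using optimal transport to bound an information quantity is in the spirit of \cite{PW}.

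\textbf{Summary of Our Contribution.}
\begin{itemize}
\item For symmetric noise and $m\kappa\to0$, we determine the exact tradeoff between bit rate and amount of data. Censoring followed by the SDP of \cite{KH} attains it (Theorems~\ref{thm:censor} and~\ref{thm:sharp}).
\item We determine the one-shot communication complexity, up to constants, on both sides of $m\kappa=1$. The lower bound allows any fields of view, any number of clients, and messages of any length (Theorems~\ref{thm:order} and~\ref{thm:ks}).
\item We prove that below the Kesten--Stigum threshold the posterior is, in mean square, a Lipschitz function of the data, up to an error $O(1/m)$ (Theorem~\ref{thm:stable}).
\end{itemize}

\section{Problem Formulation}

This section adds a bit budget to the model of \cite{KH} and describes two protocols. Logarithms and information quantities are natural unless stated to be in bits, and $h$ is the binary entropy in bits. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\op}$ for the operator norm, and $\circ$ for the entrywise product. The vector $y^{\oplus i}$ is $y$ with its $i$th sign flipped. Throughout, $\eps\in(0,1/2)$ is fixed. Positive constants $c,C,m_0$ may depend on $\eps$ and may change between lines.

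\subsection{Federated Myopic Community Detection with a Bit Budget}

The labels $y^*$ are uniform on $\{\pm1\}^n$, and $Y^*=y^*y^{*\top}$. Client $k\in[K]$ has a field of view $\Omega^{(k)}$, a set of unordered pairs spanning a node set $V^{(k)}$. It sees each of these pairs as an edge with probability $p$ if the labels agree, and $q<p$ otherwise. Given $y^*$, all observations are independent. The matrix $A^{(k)}$ has entry $+1$ on edges, $-1$ on the other pairs of $\Omega^{(k)}$, and $0$ elsewhere. Put
\[
\bar p=\frac{p+q}2,\qquad \kappa=\frac{(p-q)^2}{4\bar p(1-\bar p)},\qquad N=\sum_k|\Omega^{(k)}|.
\]
We speak of \emph{random $m$-views} when the sets $V^{(k)}$ are independent uniform $m$-subsets of $[n]$ and each client sees all pairs in its set.

\begin{definition}[One-shot Protocol]
All parties know $p$, $q$ and a random seed $\omega$, which determines the fields of view and is independent of the labels and the noise. Client $k$ computes a message $M^{(k)}$ from $A^{(k)}$, $\omega$ and private randomness. It sends the message in a prefix-free binary code, which may depend on $\omega$. The \emph{cost} $B$ is the expected total length of the messages. The server computes $\hat Y$ from the messages and $\omega$, and \emph{succeeds} if $\hat Y=Y^*$.
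\end{definition}

\subsection{Client and Server Algorithms}

In both protocols the server builds a consensus matrix $W$ and solves
\begin{equation}\label{sdp}
\hat Y=\arg\max\{\langle W,Y\rangle:\ Y_{ii}=1,\ Y\succeq0\}.
\end{equation}

\textbf{Algorithm 1 (Censoring).} Client $k$ delivers a matrix $\tilde A^{(k)}$ distributed as $A^{(k)}$ with each viewable pair flipped independently with probability $r$. The server subtracts $(1-2r)(2\bar p-1)$ from each viewable entry and sums over clients. For $p+q=1$ nothing is subtracted, and this is the algorithm of \cite{KH}.

For delivery we use the strong functional representation lemma \cite{LE}. Given discrete $(A,\tilde A)$ with mutual information $I$ bits, it realizes $\tilde A$ as a function of $A$ and an independent seed, so that $\tilde A$ has entropy at most $I+\log_2(I+1)+4$ bits given the seed. Here $I\le(1-h(r))|\Omega^{(k)}|$. With a Huffman code, the expected message length is at most
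\begin{equation}\label{rate}
(1-h(r))|\Omega^{(k)}|+\log_2(|\Omega^{(k)}|+1)+5.
\end{equation}
For $r=0$ the client just sends its $|\Omega^{(k)}|$ signs.

\textbf{Algorithm 2 (Local Votes).} This protocol uses random $m$-views with $m\kappa\ge1+\eps$. Each client does the following.
\begin{enumerate}
\item Censor the local graph just enough to make $m\kappa=1+\eps$, and center it as in Algorithm~1.
\item Choose a uniformly random unit vector $u$ in the top eigenspace of this $m\times m$ matrix.
\item Let $x_i$ be $c_0\sqrt m\,u_i$ clipped to $[-1,1]$, where $c_0=(1-(1+\eps)^{-1/2})/3$. Let $\bar x$ be the average of the $x_i$.
\item Send $m$ independent signs $\hat y^{(k)}_i$ with means $(x_i-\bar x)/2$.
\end{enumerate}
The server extends each $\hat y^{(k)}$ by zeros and sets $W=\sum_k\hat y^{(k)}\hat y^{(k)\top}$.

\subsection{Discussion}

We always assume $\eps\le q<p\le1-\eps$ and $n\ge3$. The difference $p-q$ may be arbitrarily small. The lower bounds place no limit on computation. We do not study the running time of the encoder behind \eqref{rate}, and we make no privacy claim for it.

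Our exact constants require $p+q=1$ and a vanishing local signal. For general $p,q$, or for $m\kappa$ of constant order, we determine the cost only up to constant factors. Sparse graphs and the window $m\kappa\to1$ are not covered.

\section{A Stability Inequality for the Local Posterior}

The result of this section concerns a single block model and does not involve messages.

\begin{definition}[Planted Matrix]
Let $\nu$ be a probability measure on $(-1,1)$ with mean zero. Draw $y$ uniformly from $\{\pm1\}^m$. Given $y$, draw independent $t_{ij}$, $i<j$, with laws $(1+sy_iy_j)\,\nu(ds)$. The symmetric matrix $t$ with zero diagonal is a \emph{planted matrix}. Its posterior and correlation matrix are
\[
\mu_t(y)\propto\prod_{i<j}(1+t_{ij}y_iy_j)\propto e^{y^\top Jy/2},\qquad J_{ij}=\operatorname{artanh}t_{ij},\qquad \Gamma=\sum_y\mu_t(y)\,yy^\top.
\]
\end{definition}

A client that sees all pairs of $m$ nodes is an example. The corresponding $\nu$ gives masses $\bar p$ and $1-\bar p$ to the points $\frac{p-q}{2\bar p}$ and $-\frac{p-q}{2(1-\bar p)}$, and has variance $\kappa$.

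\begin{theorem}[Stability of the Posterior]\label{thm:stable}
Let $m\ge m_0$. Suppose that $\nu$ is supported on $|s|\le1/(\eps\sqrt m)$ and has variance at most $(1-\eps)/m$. Let $t,t'$ be two planted matrices for $\nu$, with an arbitrary joint distribution. Then each of
\[
\E\|\Gamma-\Gamma'\|^2,\qquad \E\,\KL(\mu_t\|\mu_{t'}),\qquad \E\tr\big((J-J')^2\Gamma\big)
\]
is at most $C\big(\E\|t-t'\|^2+1/m\big)$.
\end{theorem}

The error $1/m$ has the order of one squared entry of $t$. This precision is what allows us to treat messages as short as one bit.

\section{Exact Recovery under a Bit Budget}

We first state what censoring achieves at a prescribed rate. Any rate in $(0,1]$ can be written as $1-h(r)$ with $r\in[0,1/2)$.

\begin{theorem}[Recovery by Censoring]\label{thm:censor}
Fix $\alpha>0$ and $r\in[0,1/2)$ with $\alpha(1-2r)^2>1$. Let $p+q=1$ and $\kappa=n^{-o(1)}$. Take random $m$-views with $m\to\infty$, $m\kappa\to0$ and $N=(\alpha+o(1))\,n\log n/\kappa$. Then Algorithm~1, with a censoring parameter slightly above $r$, costs at most $(1-h(r))N$ for large $n$ and succeeds with probability tending to $1$.
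\end{theorem}

The next theorem covers general $p,q$ and all sizes of view.

\begin{theorem}[Recovery on Both Sides of the Threshold]\label{thm:order}
Let $m_0\le m\le n$. With a suitable number of random $m$-views, the server succeeds with probability tending to $1$ in each of the following cases.
\begin{itemize}
\item[(a)] If $m\kappa\le1$, using Algorithm~1 with $r=0$, at cost at most $Cn\log n/\kappa$.
\item[(b)] If $m\kappa\ge1+\eps$, using Algorithm~2, at cost at most $Cn\log n$.
\end{itemize}
\end{theorem}

\section{Impossibility of Better Compression}

We now turn to arbitrary protocols. Neither another encoding nor another choice of myopic views improves the constant in Theorem~\ref{thm:censor}.

\begin{theorem}[Optimality of Censoring]\label{thm:sharp}
Fix $\alpha>0$ and $r\in[0,1/2)$ with $\alpha(1-2r)^2<1$. Let $p+q=1$ and $\kappa=n^{-o(1)}$. Suppose that every field of view has at most $n^{o(1)}$ nodes and maximum degree at most $\Delta$, where $\Delta\kappa\to0$. If $N=(\alpha+o(1))\,n\log n/\kappa$, then the success probability of every one-shot protocol of cost at most $(1-h(r))N$ is bounded away from $1$ as $n\to\infty$.
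\end{theorem}

Up to constant factors, the obstruction persists until the Kesten--Stigum threshold, and no amount of additional data removes it.

\begin{theorem}[Cost of One-shot Communication]\label{thm:ks}
Suppose that every field of view has at most $m$ nodes. For any number of clients, a one-shot protocol of cost $B$ satisfies
\[
\P\{\hat Y=Y^*\}\le\frac{C}{\log n}\times
\begin{cases}1+\kappa B/n&\text{if }m\kappa\le1-\eps,\\[2pt] 1+B/n&\text{if }m\kappa\le1/\eps.\end{cases}
\]
\end{theorem}

Let $B^*$ be the infimum cost of success with probability $1/2$, over all one-shot protocols whose fields of view have at most $m$ nodes. Theorems~\ref{thm:order} and~\ref{thm:ks} give the following.

\begin{corollary}\label{cor}
For large $n$ and $m_0\le m\le n$,
\[
B^*=\begin{cases}\Theta(n\log n/\kappa)&\text{if }m\kappa\le1-\eps,\\[2pt] \Theta(n\log n)&\text{if }1+\eps\le m\kappa\le1/\eps.\end{cases}
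\]
\end{corollary}

\section{Illustrative Examples}\label{sec:examples}

\textbf{Trading Data for Bits.} Table~\ref{tab} evaluates the threshold of Theorems~\ref{thm:censor} and~\ref{thm:sharp}. It includes the values $r=0.1$ and $r=0.4$ used in the experiments of \cite{KH}. Heavier censoring needs more data but fewer bits in total. The saving approaches $1-1/(2\log2)$, or about $28\%$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Censoring parameter $r$&$0$&$0.1$&$0.25$&$0.4$&$\to1/2$\\
\midrule
Bits per pair&$1$&$0.531$&$0.189$&$0.029$&$\to0$\\
Observed pairs&$1$&$1.563$&$4$&$25$&$\to\infty$\\
Total bits&$1$&$0.830$&$0.755$&$0.726$&$\to0.721$\\
\bottomrule
\end{tabular}
\caption{The optimal tradeoff. The last two rows are in units of $n\log n/\kappa$.}\label{tab}
\end{table}

\textbf{Slightly Wider Views.} Fix a small $\kappa$. Widening the views from $0.99/\kappa$ to $1.01/\kappa$ nodes reduces the optimal cost by a factor of order $1/\kappa$. If every client sees the whole network, the cost falls from $\Theta(n^2\log n)$ at $n\kappa=0.99$ to $\Theta(n\log n)$ at $n\kappa=1.01$.

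\textbf{A Second Round.} Let $m\kappa=1/2$, with $m$ even and $m_0\le m\le\sqrt n$. One round costs $\Theta(mn\log n)$ bits, but two rounds cost only $O(n\log n)$.

To see this, fix a set $S$ of $m/2$ nodes. In the first round, $C\log n/\kappa$ clients report a spanning star of $S$. This takes $O(m^2\log n)$ bits, and by Hoeffding's inequality it reveals the labels on $S$ up to sign with high probability. Split the other nodes into groups of at most $m/2$. For each group, $C\log n$ further clients view the group together with $S$, and receive the labels on $S$. For each node $i$ of the group they return the sign of $\sum_{j\in S}(A_{ij}-2\bar p+1)y^*_j$. The mean of this sum is asymptotically $y_i^*/2$ standard deviations. By the central limit theorem each sign is correct with probability above $2/3$, so majority votes recover all labels with high probability.

\appendix

\section{Overview}

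The recovery theorems verify a dual certificate for \eqref{sdp}. The impossibility theorems bound how well a message distinguishes $y$ from its neighbors $y^{\oplus i}$. For Theorem~\ref{thm:sharp}, we show that a message acts as a collection of separate estimates of the client's edges. For Theorem~\ref{thm:ks}, we show that conditioning on $b$ bits moves the planted matrix by squared distance $O(b/m)$, and then apply Theorem~\ref{thm:stable}.

We use three standard inequalities.
\begin{itemize}
\item[(I1)] \cite{Tro} Let $X_k$ be independent centered symmetric $n\times n$ matrices with $\|X_k\|_{\op}\le a$ and $\|\sum\E X_k^2\|_{\op}\le\sigma^2$. With probability at least $1-1/n$, $\|\sum X_k\|_{\op}\le C(\sigma\sqrt{\log n}+a\log n)$.
\item[(I2)] \cite[Section 4]{LHY} Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $a$, and with $\sum_j\E X_{ij}^2\le\sigma^2$ for all $i$. For $\delta,x>0$, $\P\{\|X\|_{\op}>(2+\delta)\sigma+x\}\le ne^{-c_\delta x^2/a^2}$.
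\item[(I3)] Let $\tau_k$ be independent and centered with $|\tau_k|\le a$, and let $f_S$ be vectors. For $s\ge2$,
\[
\Big(\E\Big\|\sum_Sf_S\prod_{k\in S}\tau_k\Big\|^s\Big)^{2/s}\le\sum_S\big((s-1)a^2\big)^{|S|}\|f_S\|^2.
\]
\end{itemize}
For uniform signs, (I3) is Bonami's inequality \cite{OD}, extended to vectors by Minkowski's inequality. The general case follows by Jensen's inequality, since $\tau_k/a$ is a conditional expectation of a uniform sign.

The Laplacian of a symmetric matrix $X$ is $\diag(X\one)-X$. The first lemma is the usual certificate \cite{ABBS,KH}.

\begin{lemma}\label{lem:cert}
If the Laplacian $L$ of $W\circ Y^*$ is positive definite on $\one^\perp$, then $Y^*$ is the unique solution of \eqref{sdp}.
\end{lemma}
\begin{proof}
For feasible $Y$ we have $\langle W,Y^*-Y\rangle=\langle L,Y\circ Y^*\rangle\ge0$. Equality forces $Y\circ Y^*=\one\one^\top$.
\end{proof}

\begin{lemma}\label{lem:views}
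For random $m$-views, let $\mathcal A_{ij}$ count the clients that view $\{i,j\}$. Let $L_\Omega$ be the Laplacian of $\mathcal A$, and let $d=2N/(n-1)$. With probability at least $1-1/n$,
\[
\|L_\Omega-d(I-\one\one^\top/n)\|_{\op}\le C\big(\sqrt{md\log n}+m\log n\big).
\]
\end{lemma}
\begin{proof}
The subtracted matrix is $\E L_\Omega$. The Laplacian $L_k$ of one view satisfies $0\preceq L_k\preceq mI$ and $L_k^2=mL_k$. Apply (I1).
\end{proof}

For the collection $\mathbf M$ of all messages, define
\[
\Lambda_i=\log\frac{\P(\mathbf M\mid (y^*)^{\oplus i},\omega)}{\P(\mathbf M\mid y^*,\omega)}.
\]
Given $(y^*,\omega)$, this is a sum of independent terms, one for each client that views node $i$.

\begin{lemma}\label{lem:flip}
For every $x>0$, $\ \P\{\hat Y=Y^*\}\le1/x+\P\{\sum_ie^{\Lambda_i}<x\}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the server's posterior on community matrices. The $n$ single flips give distinct matrices, so $\pi(Y^*)\le1/\sum_ie^{\Lambda_i}$. Also $\P\{\hat Y=Y^*,\ \pi(Y^*)\le1/x\}=\E[\pi(\hat Y);\,\pi(\hat Y)\le1/x]\le1/x$.
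\end{proof}

\section{Proof of Theorem \ref{thm:stable}}

In this section $\kappa$ is the variance of $\nu$. Brackets $\langle\cdot\rangle$ denote posterior averages, and $R=y^\top y'$ is the overlap of two independent posterior samples. We write $\xi=O_*(a)$ if $\E\|\xi\|^s\le C_sa^s$ for every $s\ge1$. By H\"older's inequality, such bounds can be multiplied. Let $\P$ be the law of $t$, and let $\P_0$ be the law with independent entries drawn from $\nu$.

\begin{lemma}\label{lem:second}
The density $\mathcal Z=d\P/d\P_0$ satisfies $\E_0\mathcal Z^2\le C$. Moreover, $\E\langle|R|^s\rangle\le C_sm^{s/2}$ for every $s\ge1$.
\end{lemma}
\begin{proof}
Put $\mathcal L_y=\prod_{i<j}(1+t_{ij}y_iy_j)$, so that $\mathcal Z=2^{-m}\sum_y\mathcal L_y$. Then
\[
\E_0\mathcal L_y\mathcal L_{y'}=\prod_{i<j}(1+\kappa y_iy_jy'_iy'_j)\le e^{\kappa(y^\top y')^2/2}.
\]
For uniform $y,y'$ and $0\le a<1$, the mean of $e^{a(y^\top y')^2/2m}$ is at most $(1-a)^{-1/2}$. Taking $a=1-\eps$ gives the first claim. Next, $\P\{\mathcal Z\le\delta\}\le\delta$. Taking $a=1-\eps/2$,
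\[
\E\langle1_{|R|>x\sqrt m}\rangle\le\delta+\delta^{-1}4^{-m}\sum_{|y^\top y'|>x\sqrt m}\E_0\mathcal L_y\mathcal L_{y'}\le\delta+C\delta^{-1}e^{-\eps x^2/4}.
\]
Choose $\delta=e^{-\eps x^2/8}$ and integrate.
\end{proof}

\textbf{Removing one node.} Fix a node $j$. A subscript $c$ refers to the planted matrix $t_c$ on the other $m-1$ nodes, to which Lemma~\ref{lem:second} also applies. Let $\tau=(t_{jk})_{k\ne j}$, and let $y^{\otimes a}$ be the tensor power of $(y_k)_{k\ne j}$. Write
\[
\psi=\prod_{k\ne j}(1+\tau_ky_k)=\sum_le_l,\qquad Z=\langle\psi\rangle_c,\qquad F_{a,l}=\langle y^{\otimes a}e_l\rangle_c,
\]
where $e_l$ is the $l$th elementary symmetric polynomial in the numbers $\tau_ky_k$. By the symmetry $y\mapsto-y$, we have $F_{a,l}=0$ when $a+l$ is odd, and
\begin{equation}\label{cavity}
\langle y_j^a\,y^{\otimes a}\rangle=Z^{-1}\sum_lF_{a,l}.
\end{equation}

Given $t_c$, the vector $\tau$ has density $Z$ with respect to $\nu^{m-1}$. Pairing $y$ with $-y$ gives $Z\ge\prod_k(1-\tau_k^2)^{1/2}\ge c$. Also $\int Z^2d\nu^{m-1}\le(1+\kappa)^m\le e$. Therefore the meaning of $O_*$ does not change if $\tau$ is drawn from $\nu^{m-1}$, independently of $t_c$.

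The coefficients of $F_{a,l}$, as a polynomial in $\tau$, have total squared norm at most $\|\langle y^{\otimes(a+l)}\rangle_c\|^2/l!=\langle R^{a+l}\rangle_c/l!$. Let $|\beta_l|\le l+1$. By (I3) and $|R|\le m$, the squared $L^s(\nu^{m-1})$ norm of $\sum_{l\ge l_0}\beta_lF_{a,l}$ is at most
\[
\sum_{l\ge l_0}(l+1)^2\frac{(C_s/m)^l}{l!}\langle|R|^{a+l}\rangle_c\le C'_s\,m^{-l_0}\langle|R|^{a+l_0}\rangle_c.
\]
For fixed $a$ and $l_0$, Lemma~\ref{lem:second} now gives
\begin{equation}\label{tail}
\sum_{l\ge l_0}\beta_lF_{a,l}=O_*\big(m^{(a-l_0)/4}\big).
\end{equation}
In particular $F_{a,l}=O_*(m^{(a-l)/4})$ and $Z^{-1}=1+O_*(m^{-1/2})$. Put $v=(\Gamma_{jk})_{k\ne j}$, and note that $F_{1,1}=\Gamma_c\tau$ and $F_{2,0}=\Gamma_c$. From \eqref{cavity} and \eqref{tail},
\begin{equation}\label{moments}
\begin{aligned}
v&=F_{1,1}+O_*(m^{-1/2}),&\langle y^{\otimes2}\rangle&=F_{2,0}+O_*(1),\\
\langle y_jy^{\otimes3}\rangle&=F_{3,1}+O_*(1),&\langle y^{\otimes4}\rangle&=F_{4,0}+O_*(m^{1/2}).
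\end{aligned}
\end{equation}

We next construct an approximate inverse of $\Gamma$. Define
\[
T_{jk}=\frac{t_{jk}}{1-t_{jk}^2},\qquad D_j=1+(T\Gamma)_{jj},\qquad Q=\diag(D)-T,\qquad\mathcal E=Q\Gamma-I.
\]

\begin{lemma}[TAP Equation]\label{lem:tap}
We have $\E\|\mathcal E\|^2\le C/m$. The event $\mathcal G=\{cI\preceq Q\preceq CI,\ \|J\|_{\op}\le3\}$ fails with probability at most $C_sm^{-s}$, for every $s$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion of one row.} The diagonal of $\mathcal E$ is zero. With $\sigma_j=\sum_k\tau_k^2/(1-\tau_k^2)$,
\[
\sum_ll\,e_l=\psi\sum_k\frac{\tau_ky_k}{1+\tau_ky_k}=\psi\Big(\sum_kT_{jk}y_k-\sigma_j\Big).
\]
Average this identity under $\langle\cdot\rangle_c$, first alone and then multiplied by $y$. This gives
\[
D_j=1+\sigma_j+Z^{-1}\sum_llF_{0,l},\qquad\big((T\Gamma)_{jk}\big)_{k\ne j}=\sigma_jv+Z^{-1}\sum_llF_{1,l}.
\]
By \eqref{cavity} and \eqref{tail}, the off-diagonal part $\mathcal E_j$ of row $j$ satisfies
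\begin{equation}\label{row}
-\mathcal E_j=Z^{-1}\sum_l(l-1)F_{1,l}-Z^{-1}\Big(\sum_llF_{0,l}\Big)v=2(F_{1,3}-F_{0,2}F_{1,1})+O_*(1/m).
\end{equation}
In particular $\mathcal E_j=O_*(m^{-1/2})$, and so $\mathcal E=O_*(1)$.

\emph{Step 2: the event $\mathcal G$.} Hoeffding's inequality gives $\sigma_j=m\kappa+O_*(m^{-1/2})$, hence $D_j=1+m\kappa+O_*(m^{-1/2})$. Thus $\max_j|D_j-1-m\kappa|\le m^{-1/4}$, except with probability $C_sm^{-s}$. By (I2), $\|t\|_{\op}\le2\sqrt{m\kappa}+\eps^2/8$ except with $\P_0$-probability $Ce^{-cm}$. The same holds under $\P$, by Lemma~\ref{lem:second} and Cauchy--Schwarz. Both $T$ and $J$ are within $Cm^{-1/2}$ of $t$ in operator norm. Since $(1-\sqrt{m\kappa})^2\ge\eps^2/4$, the claim about $\mathcal G$ follows.

On $\mathcal G$ we have $\Gamma=Q^{-1}(I+\mathcal E)$, and $\|\Gamma\|_{\op}\le m$ always. Hence $\|\Gamma\|_{\op}=O_*(1)$. By \eqref{moments}, also $\|\Gamma_c\|_{\op}=O_*(1)$.

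\emph{Step 3: the fourth cumulant.} Let
\[
U_{abkl}=\langle y_ay_by_ky_l\rangle-\Gamma_{ab}\Gamma_{kl}-\Gamma_{ak}\Gamma_{bl}-\Gamma_{al}\Gamma_{bk},\qquad u^2=\E\|U\|^2.
\]
Note that $U_{aakl}=-2\Gamma_{ak}\Gamma_{al}$, and that $U_c=O_*(m)$ by Lemma~\ref{lem:second}. We show that in fact $\E\|U_c\|^2\le Cm$.

By \eqref{moments}, the restriction of $U$ to indices other than $j$ is $U_c+O_*(\sqrt m)$. Thus $(\E\|U_c\|^2)^{1/2}\le u+C\sqrt m$. Now consider the slice of $U$ with first index $j$. By symmetry its expected squared norm is $u^2/m$. Its entries with a second index equal to $j$ have total norm at most $C(1+\|v\|^2)=O_*(1)$. By \eqref{moments}, the remaining entries form $U_c[\tau]+O_*(1)$, where square brackets denote contraction. Since $\tau$ has density $Z$,
\[
\E[\tau\tau^\top\mid t_c]=\kappa I+\kappa^2(\Gamma_c-I).
\]
It follows that
\[
\E\|U_c[\tau]\|^2\le\kappa\,\E\|U_c\|^2+\kappa^2\,\E\big[\|\Gamma_c\|_{\op}\|U_c\|^2\big]\le\kappa\,\E\|U_c\|^2+C.
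\]
Therefore $u/\sqrt m\le\sqrt\kappa\,(u+C\sqrt m)+C$. As $m\kappa\le1-\eps$, we get $u\le C\sqrt m$, and then $\E\|U_c\|^2\le Cm$.

\emph{Step 4: cancellation in \eqref{row}.} Newton's identities give $2e_2=e_1^2-\|\tau\|^2$ and $6e_3=e_1^3-3\|\tau\|^2e_1+2\sum_k\tau_k^3y_k$. With powers of $\tau$ taken entrywise, they imply
\[
F_{1,3}-F_{0,2}F_{1,1}=\tfrac16U_c[\tau,\tau,\tau]+\tfrac13\Gamma_c\tau^3.
\]
The terms of $U_c[\tau,\tau,\tau]$ in which the three contracted indices are not distinct sum to
\[
-6\Gamma_c\diag(\tau^2)\Gamma_c\tau+4\Gamma_c\tau^3.
\]
This vector and $\Gamma_c\tau^3$ are $O_*(1/m)$, by Step~2. The remaining terms form a multilinear cubic polynomial in $\tau$. By (I3), its squared $L^4(\nu^{m-1})$ norm is at most $Cm^{-3}\|U_c\|^2$. Cauchy--Schwarz against $Z$ and Step~3 bound its expected squared norm by $Cm^{-2}$. Thus $\E\|\mathcal E_j\|^2\le Cm^{-2}$, and we sum over $j$.
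\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Put $\Xi=\Gamma-\Gamma'$ and $\Phi=J-J'$. Both $\|\Phi\|$ and $\|T-T'\|$ are at most $C\|t-t'\|$. By the definition of $\mathcal E$,
\[
Q\,\Xi\,Q'=Q'-Q+\mathcal EQ'-Q\mathcal E'^\top.
\]
Take the inner product with $\Xi$. On $\mathcal G\cap\mathcal G'$ the left side is at least $c\|\Xi\|^2$. On the right, the diagonal of $Q'-Q$ contributes nothing, because $\Xi$ has zero diagonal. Hence
\[
\|\Xi\|\le C\big(\|t-t'\|+\|\mathcal E\|+\|\mathcal E'\|\big).
\]
On the same event $\|\Phi\|_{\op}\le6$, so
\[
\tr(\Phi^2\Gamma)=\tr\big(\Phi^2Q^{-1}(I+\mathcal E)\big)\le C\|\Phi\|^2+C\|\Phi\|\,\|\mathcal E\|.
\]
The complementary event has probability at most $Cm^{-3}$, and $\|\Xi\|^2$ and $\tr(\Phi^2\Gamma)$ never exceed $Cm^2$. Lemma~\ref{lem:tap} gives the first and third bounds. The second follows from the first, since $\KL(\mu_t\|\mu_{t'})+\KL(\mu_{t'}\|\mu_t)=\frac12\tr(\Phi\,\Xi)$.
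\end{proof}

\section{Proof of Theorem \ref{thm:censor}}

\begin{proof}
Choose $r'\in(r,1/2)$ and $\delta\in(0,1)$ with $(1-\delta)^2\alpha(1-2r')^2>1$, and censor with parameter $r'$. Since $m\to\infty$, the cost bound follows from \eqref{rate}.

Here $d=(2\alpha+o(1))\log n/\kappa$, so $m\log n=o(d)$. By Lemma~\ref{lem:views}, with high probability all row sums of $\mathcal A$ are $(1+o(1))d$, and $x^\top\mathcal Ax=o(d)$ uniformly over unit vectors $x\perp\one$. Each $\mathcal A_{ij}$ is binomial with mean $d/n=n^{-1+o(1)}$. By a union bound, all of them are at most $2$ with high probability. Condition on views with these properties, and on $y^*$.

Entry $(i,j)$ of $W\circ Y^*$ is a sum of $\mathcal A_{ij}$ independent signs of mean $\theta=(1-2r')\sqrt\kappa$. By Hoeffding's inequality, a given row sum is below $\delta\theta d$ with probability at most
\[
\exp\big(-(1-\delta-o(1))^2\theta^2d/2\big)=o(1/n).
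\]
By (I2), with high probability $\|W\circ Y^*-\theta\mathcal A\|_{\op}\le C(\sqrt d+\sqrt{\log n})$. This is $o(\theta d)$, because $\theta d$ has order $\sqrt{d\log n}$. Hence the Laplacian of $W\circ Y^*$ is at least $(\delta-o(1))\theta d$ on $\one^\perp$, and Lemma~\ref{lem:cert} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:order}}

Let $C_1$ be a sufficiently large constant, and let $L$ be the Laplacian of $W\circ Y^*$.

\begin{proof}[Proof of (a)]
Take $K=\lceil C_1n\log n/(m^2\kappa)\rceil$. The cost is $N\le C_1n\log n/\kappa$, and $d\ge C_1\log n/(2\kappa)\ge\frac12C_1m\log n$. By Lemma~\ref{lem:views}, with high probability the eigenvalues of $L_\Omega$ on $\one^\perp$ lie in $[d/2,2d]$. Given the views and the labels, $L-(p-q)L_\Omega$ is a sum of independent centered matrices, one per observation. Each has norm at most $4$, and their expected squares sum to at most $2L_\Omega$. By (I1), the sum has norm at most $C(\sqrt{d\log n}+\log n)$ with high probability. Since $(p-q)^2\ge2\eps\kappa$, this is less than $(p-q)d/2$. Apply Lemma~\ref{lem:cert}.
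\end{proof}

\begin{proof}[Proof of (b)]
Censoring moves $p$ and $q$ continuously to $1/2$, so the first step of Algorithm~2 is possible. Let $p,q,\kappa$ denote the censored values, and put $\beta=\sqrt{1+\eps}$. Condition on labels with $|\one^\top y^*|\le c_0^2n/4$, an event of probability tending to $1$.

Consider one client, with local labels $y$. Divide its centered matrix by $2\sqrt{m\bar p(1-\bar p)}$. The result is $\beta(yy^\top-I)/m+X$, where $X$ has independent centered entries bounded by $C/\sqrt m$, with off-diagonal variances $(1+O(m^{-1/2}))/m$. By (I2), $X$ is within $o(1)$ in operator norm of a Wigner matrix with uniformly subgaussian normalized entries. For such matrices, as $m\to\infty$, the norm tends to $2$ in probability. After a rank-one perturbation of size $\beta>1$, the top eigenvalue tends to $\beta+1/\beta$ \cite{KY}. Evaluating the quadratic form at $u$ gives
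\[
(u^\top y)^2/m\ge(1-1/\beta)^2-o(1).
\]
This holds along every sequence of admissible $p,q,y$. So for $m\ge m_0$ we have $|u^\top y|\ge2c_0\sqrt m$ with probability at least $1/2$.

Clipping changes a number $s$ by at most $s^2$. On the event just described, therefore, $|x^\top y|\ge c_0^2m$. By Chebyshev's inequality for the random view, $|\one^\top y|\le c_0^2m/2$ with probability at least $3/4$. It follows that $a=y^\top(x-\bar x\one)/4$ satisfies $\E a^2\ge cm^2$.

Put $z=\hat y^{(k)}\circ y^*$. The entries of $x-\bar x\one$ sum to zero. Hence, given the view and $x$, the means of the $z_i$ sum to $a$ over \emph{each} community. The sum of $\E z_iz_j$ over distinct $i,j$ in any prescribed ordered pair of communities is thus at least $\E a^2-m$. By exchangeability within communities, $\E z_iz_j\ge cm^2/n^2$ for all $i\ne j$.

The client contributes $L_k=(\one^\top z)\diag(z)-zz^\top$ to $L$. We have shown that $\E L_k\succeq(cm^2/n)I$ on $\one^\perp$. Also $\|L_k\|_{\op}\le2m$ and $L_k$ is supported on the view, so $\E L_k^2\preceq(4m^3/n)I$. Take $K=\lceil C_1n\log n/m\rceil$. Then $\E L$ is at least $cC_1m\log n$ on $\one^\perp$, while (I1) gives $\|L-\E L\|_{\op}\le C\sqrt{C_1}\,m\log n$ with high probability. Lemma~\ref{lem:cert} applies, and the cost is $Km\le2C_1n\log n$.
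\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

Put $\theta=p-q=\sqrt\kappa$ and $\lambda=\Delta\kappa$, and assume $\lambda\le1/2$. The function
\[
g(u)=1-h\Big(\frac{1-\sqrt u}2\Big)=\frac1{\log2}\sum_{l\ge1}\frac{u^l}{2l(2l-1)}
\]
is an increasing convex bijection of $[0,1]$. In particular $g(u)\le u$.

Fix $\omega$ and one client, and drop the index $k$. Let $\lambda_i$ be $\kappa$ times the degree of $i$ in $\Omega$. We enlarge the message by a few raw observations, following the pinning argument of \cite{Mon,RT}.

\begin{lemma}\label{lem:pin}
Suppose that $M$ has entropy at most $b$ bits. There is a set $S\subseteq\Omega$ such that, with $M'=(M,A_S)$, $x=\E[A\mid M']$ and $\bar\ell_i=\P(M'\mid y^{\oplus i})/\P(M'\mid y)$,
\begin{align}
\sum_{e\in\Omega}\E\,g(x_e^2)&\le b+2\sqrt\lambda\,|\Omega|,\label{pin1}\\
\sum_i\E(\bar\ell_i-1)^2&\le8\kappa\sum_{e\in\Omega}\E x_e^2+C\lambda^{1/4}\kappa|\Omega|,\label{pin2}\\
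\E\big[|\bar\ell_i-1|^3\mid y\big]&\le C\lambda_i^{3/2}.\label{pin3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of $S$.} Given $y$, the entropy of $A$ is $(1-g(\kappa))|\Omega|\ge(1-\kappa)|\Omega|$ bits. Therefore $I(A;y\mid M)\le I(A;y)\le\kappa|\Omega|$. Reveal $A$ at $\lfloor\sqrt\lambda|\Omega|\rfloor+1$ independent uniform pairs, one at a time. By the chain rule, some step gains at most $\kappa/\sqrt\lambda$ information about $y$ on average. Fixing the pairs revealed before that step, we find $S$ with $|S|\le\sqrt\lambda|\Omega|$ and $\sum_eI(A_e;y\mid M')\le\kappa|\Omega|/\sqrt\lambda$. Put $w=\E[A\mid y,M']-x$. Pinsker's inequality and Cauchy--Schwarz give
\begin{equation}\label{w}
\E\|wy\|^2\le2\Delta\sum_e\E w_e^2\le4\sqrt\lambda\,|\Omega|.
\end{equation}
With entropies in bits, the left side of \eqref{pin1} equals $|\Omega|-\sum_eH(A_e\mid M')$. This is at most $|\Omega|-H(A)+H(M')\le\kappa|\Omega|+b+|S|$, which proves \eqref{pin1}.

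\emph{The matrix $x$ is not aligned with $y$.} Let $\Gamma=\E[yy^\top\mid A]$. The information-percolation bound \cite{AB} states that $\E\Gamma_{jl}^2$ is at most the probability that $j$ and $l$ are connected when each pair of $\Omega$ is kept independently with probability $\kappa$. Counting paths,
\[
\sum_{j\ne l}\E\Gamma_{jl}^2\le\sum_{a\ge1}2|\Omega|\Delta^{a-1}\kappa^a\le4\kappa|\Omega|.
\]
By convexity and a count of closed walks of length four,
\[
\E\tr x^4\le\E\tr A^4\le4\Delta|\Omega|+2\Delta^2\kappa^2|\Omega|\le6\Delta|\Omega|.
\]
Since $M'$ and $y$ are independent given $A$, Cauchy--Schwarz yields
\begin{equation}\label{x}
\E\|xy\|^2=\E\tr(x^2\Gamma)\le2\sum_e\E x_e^2+5\sqrt\lambda\,|\Omega|.
\end{equation}

\emph{Linearization.} We have $\bar\ell_i=\E[\ell_i\mid y,M']$, where
\[
\ell_i=\frac{\P(A\mid y^{\oplus i})}{\P(A\mid y)}=\prod_{j:\{i,j\}\in\Omega}(1+\zeta_j),\qquad\zeta_j=-\frac{2\theta(A_{ij}y_iy_j-\theta)}{1-\kappa}.
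\]
Given $y$, the $\zeta_j$ are independent, centered and bounded by $C\sqrt\kappa$. Inequality \eqref{pin3} follows from (I3) and Jensen's inequality. The terms of degree at least two in the product have $L^2$ norm at most $C\lambda_i$, and so does $\sum_j\zeta_j+2\theta y_i(Ay)_i$. Taking conditional expectations,
\[
\bar\ell_i-1=-2\theta y_i(xy)_i-2\theta y_i(wy)_i+\rho_i,\qquad\sum_i\E\rho_i^2\le C\sum_i\lambda_i^2\le C\lambda\kappa|\Omega|.
\]
Now \eqref{pin2} follows from \eqref{w}, \eqref{x}, $|x_e|\le1$ and the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Give the server the enlarged messages, which can only help it, and define $\Lambda_i$ from them. The entropy of a message given $\omega$ is at most its expected length. Sum \eqref{pin1} over clients and average over $\omega$. By convexity of $g$, the average of $\E x_e^2$ over all $N$ observations is at most
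\[
g^{-1}\big(1-h(r)\big)+o(1)=(1-2r)^2+o(1).
\]
Put $v_i=\sum_k\E[(\bar\ell_i^{(k)}-1)^2\mid y^*,\omega]$. By \eqref{pin2}, there is a fixed $\delta\in(0,1/3)$ such that $\E\sum_iv_i\le8(1-3\delta)n\log n$ for large $n$. By Markov's inequality, $\sum_iv_i\le8(1-2\delta)n\log n$ with probability at least $\delta$. Condition on any $(y^*,\omega)$ in this event.

At least $\delta n$ nodes have $v_i\le8(1-\delta)\log n$. At least $\delta n/2$ of these take part in at most $4N/(\delta n)=O(\log n/\kappa)$ observations. Each such node shares a client with at most $n^{o(1)}$ nodes. We can therefore greedily choose a set $\mathcal I$ of $n^{1-o(1)}$ of them, no two sharing a client. The variables $\Lambda_i$, $i\in\mathcal I$, are independent.

For $s\in[0,1]$ and $z>0$, we have $z^s=1+s(z-1)+\frac12s(s-1)(z-1)^2+O(|z-1|^3)$. For $i\in\mathcal I$, we have $\sum_k(\lambda_i^{(k)})^{3/2}=O(\sqrt\lambda\log n)$. Each $\bar\ell_i^{(k)}$ has mean one, so \eqref{pin3} gives, uniformly in $s$ and $i$,
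\[
\log\E e^{s\Lambda_i}=\tfrac12s(s-1)v_i+o(\log n).
\]
Let $\eta=\delta/2$. Using $s=1/2\pm\eta/8$ and $v_i\le8\log n$,
\[
\E\big[e^{\Lambda_i/2};\,|\Lambda_i|>\eta\log n\big]\le e^{-v_i/8}\,n^{-\eta^2/16+o(1)}.
\]
This is negligible compared with $\E e^{\Lambda_i/2}\ge e^{-v_i/8}n^{-o(1)}$. Hence
\[
\P\{|\Lambda_i|\le\eta\log n\}\ge e^{-v_i/8}\,n^{-\eta/2-o(1)}\ge n^{-1+3\delta/4-o(1)}.
\]
By independence, with probability tending to $1$ this event occurs for at least $n^{3\delta/4-o(1)}$ nodes. In that case $\sum_ie^{\Lambda_i}\ge n^{\delta/5}$. Removing the conditioning, Lemma~\ref{lem:flip} bounds the success probability by $1-\delta+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ks}}

For a message $M$ about uniform labels $y$, define its \emph{sensitivity}
\[
\mathcal S(M)=\sum_i\E_y\,\KL\big(P_{M\mid y}\,\|\,P_{M\mid y^{\oplus i}}\big).
\]
We first bound it by the information that $M$ carries about a noisy copy of $Jy$.

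\begin{lemma}\label{lem:field}
Let $t$ be a planted matrix whose entries are bounded by $\min\{1-\eps,1/(\eps\sqrt m)\}$. Let $M$ be a randomized function of $t$. Put $\xi=Jy+w$, where $w\sim\mathcal N(0,I_m)$ is independent of everything else. Then $\mathcal S(M)\le C\,I(\xi;M\mid y)$.
\end{lemma}

\begin{proof}
The likelihood ratio of $t$ under $y^{\oplus i}$ and under $y$ is $e^{-2y_i(Jy)_i}$. Let $\ell_i=e^{-2y_i\xi_i-2}$. Averaging over $w_i$ shows that $\E[\ell_i\mid y]=1$ and
\[
\bar\ell_i:=\frac{\P(M\mid y^{\oplus i})}{\P(M\mid y)}=\E[\ell_i\mid y,M].
\]
Given $y$, the terms $J_{ij}y_iy_j$ are independent, bounded by $C/\sqrt m$, and have means $O(1/m)$. So $\log\ell_i$ has bounded mean and bounded subgaussian norm. In particular $\E[\ell_i^2\mid y]\le C$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ then gives $\log\E[e^{a(1-\ell_i)}\mid y]\le Ca^2$ for all $a\ge0$.

Put $\delta_i=\KL(P_{\xi_i\mid y,M}\|P_{\xi_i\mid y})$. Apply the Donsker--Varadhan inequality to positive multiples of $1-\ell_i$ and of $-\log\ell_i$, and optimize the multiple. This gives
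\[
1-\bar\ell_i\le C\sqrt{\delta_i},\qquad-\log\bar\ell_i\le\E[-\log\ell_i\mid y,M]\le C+C\sqrt{\delta_i}.
\]
If $1/2\le\bar\ell_i\le1$, the first bound gives $-\log\bar\ell_i\le C\sqrt{\delta_i}$. If $\bar\ell_i<1/2$, it gives $\delta_i\ge c$, and the second bound yields the same conclusion. Pairing $y$ with $y^{\oplus i}$,
\[
\E_y\,\KL\big(P_{M\mid y}\|P_{M\mid y^{\oplus i}}\big)=\E\big[(1-\bar\ell_i)_+\log(1/\bar\ell_i)\big]\le C\,\E\delta_i.
\]

It remains to sum over $i$. Given $y$, the variables $(t,w)$ have a product law. Reweight it by the density $dP_{\xi\mid y,M}/dP_{\xi\mid y}$. The coordinate $\xi_i$ depends only on $w_i$ and row $i$ of $t$, so each underlying variable is used at most twice. Data processing and Shearer's inequality for relative entropy give $\sum_i\delta_i\le2\,\KL(P_{\xi\mid y,M}\|P_{\xi\mid y})$. Take expectations.
\end{proof}

\begin{lemma}\label{lem:client}
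Suppose that a client views at most $m$ nodes and sends a prefix-free message $M$ of expected length $b$. If $m\kappa\le1/\eps$, then $\mathcal S(M)\le Cb$. If $m\kappa\le1-\eps$, then $\mathcal S(M)\le C\kappa b$.
\end{lemma}

\begin{proof}
We may assume $b\ge1$, since otherwise $M$ is constant. Adding pairs or dummy nodes that the client ignores does not change $\mathcal S(M)$. So we may assume that the client sees all pairs of $m$ nodes. Its graph is then a planted matrix with a two-point law $\nu$. Lemma~\ref{lem:field}, with a smaller $\eps$, gives $\mathcal S(M)\le CH(M)\le Cb$.

For the second claim, add dummy nodes until $m=\lfloor(1-\eps)/\kappa\rfloor$. If $m$ is below any fixed constant, then $\kappa\ge c$ and the first claim suffices. So assume that $m$ is large.

\emph{A continuous version of the graph.} Let $\gamma$ be the standard Gaussian measure, and choose $a$ with $\gamma(a,\infty)=\bar p$. Put $\chi(x)=\min\{1,2|x-a|/\eps^2\}$. Let $\chi_+$ and $\chi_-$ be its $\gamma$-integrals over $x>a$ and $x<a$. Then $\chi_+\ge(1-\eps/2)\bar p$ and $\chi_-\ge(1-\eps/2)(1-\bar p)$. Define
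\[
\varphi(x)=\frac{p-q}2\,\chi(x)\Big(\frac{1_{x>a}}{\chi_+}-\frac{1_{x<a}}{\chi_-}\Big).
\]
This function has mean zero under $\gamma$. Its supremum norm and Lipschitz constant are at most $C/\sqrt m$. Since $\chi^2\le\chi$,
\[
\int\varphi^2d\gamma\le\frac{\kappa}{1-\eps/2}\le\frac{1-\eps/2}m.
\]
Given $y$, draw independent $X_{ij}$, $i<j$, with densities $1+y_iy_j\varphi$ relative to $\gamma$. Then $t_{ij}=\varphi(X_{ij})$ defines a planted matrix to which Theorem~\ref{thm:stable} and Lemmas~\ref{lem:second} and~\ref{lem:field} apply, with a smaller $\eps$. The entry $t_{ij}$ is positive with probability $p$ if $y_i=y_j$, and $q$ otherwise. So the client's graph can be realized as the signs of $t$, and $M$ as a randomized function of $t$.

\emph{Transport.} Let $\gamma$ now denote the product Gaussian measure. Talagrand's inequality \cite{Tal} states that $W_2^2(P,\gamma)\le2\,\KL(P\|\gamma)$ for every $P$, where $W_2$ is the quadratic Wasserstein distance. Lemma~\ref{lem:second} gives $\KL(P_X\|\gamma)\le\log\E_0\mathcal Z^2\le C$. By the triangle inequality,
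\[
\E\,W_2^2(P_{X\mid M},P_X)\le4I(X;M)+8\,\KL(P_X\|\gamma)\le Cb.
\]
Choose an optimal coupling for each value of $M$. This produces a copy $X'$ of $X$ that is independent of $M$. The matrix $t'=\varphi(X')$ is planted, and $\E\|t-t'\|^2\le Cb/m$.

\emph{Stability.} Given $X$ and $M$, the pair $(y,\xi)$ is generated by drawing $y\sim\mu_t$ and then $\xi\sim\mathcal N(Jy,I)$. Averaging this law over $X$ given $M$ gives $P_{y,\xi\mid M}$. Averaging the corresponding law for $X'$ gives $P_{y,\xi}$. By joint convexity of relative entropy and Theorem~\ref{thm:stable},
\[
I(\xi;M\mid y)\le I(y,\xi;M)\le\E\Big[\KL(\mu_t\|\mu_{t'})+\tfrac12\tr\big((J-J')^2\Gamma\big)\Big]\le\frac{C(b+1)}m\le C\kappa b.
\]
Lemma~\ref{lem:field} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ks}]
Apply Lemma~\ref{lem:client} for each value of $\omega$, and let $\mathcal S=\E_\omega\sum_k\mathcal S(M^{(k)})$. Then $\mathcal S\le C\kappa B$ in the first case of the theorem, and $\mathcal S\le CB$ in the second. The messages are independent given $(y^*,\omega)$, so $\sum_i\E[-\Lambda_i]=\mathcal S$. Also $\E(\Lambda_i)_+\le\E e^{\Lambda_i}=1$. Hence $\bar\Lambda=\frac1n\sum_i\Lambda_i$ satisfies $\E(-\bar\Lambda)_+\le1+\mathcal S/n$.

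By convexity, $\sum_ie^{\Lambda_i}\ge ne^{\bar\Lambda}$. Lemma~\ref{lem:flip} with $x=\sqrt n$, followed by Markov's inequality, gives
\[
\P\{\hat Y=Y^*\}\le\frac1{\sqrt n}+\P\Big\{\bar\Lambda<-\frac{\log n}2\Big\}\le\frac1{\sqrt n}+\frac{2(1+\mathcal S/n)}{\log n}.
\]
Both bounds follow.
\end{proof}

\end{document}
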